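\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}_n}
\newcommand{\Ps}{\mathbb{P}_n^*}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\Op}{O_{\mathbf P}}
\newcommand{\op}{o_{\mathbf P}}
\newcommand{\wk}{\rightsquigarrow}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{\textsc{A short proof of bootstrap consistency for a regression change-point}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Seijo and Sen proved that a smoothed bootstrap and the $m$ out of $n$ bootstrap consistently estimate the distribution of the least squares estimator of a change-point in stochastic design regression. We give a short proof in which every weak limit is finite-dimensional and the errors need only a finite variance. It rests on the fact that the fitted change-point minimizes the cumulative sum of the responses, centered at the midpoint of the two fitted levels. The proof covers general triangular arrays. We show that the conditions originally stated for such arrays are not sufficient, and we correct the one at fault. We also give a brief proof that the two standard bootstrap schemes fail.
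\end{abstract}

\section{Introduction}

Regression functions with a jump describe responses that switch regime when a covariate crosses a threshold. The basic example is
\begin{equation}\label{model}
Y=\alpha_0\ind{Z\le\zeta_0}+\beta_0\ind{Z>\zeta_0}+\epsilon ,
\end{equation}
where $\alpha_0\ne\beta_0$ and the centered error $\epsilon$ is independent of $Z$.

The least squares estimator of $\zeta_0$ converges at rate $n$. Its limit is the smallest minimizer of a compound Poisson process, whose law involves the unknown distributions of $\epsilon$ and $Z$. The main theorem of \citet{ss}, cited below as SS in the arXiv version, is that a smoothed bootstrap estimates this law consistently, almost surely (SS, Proposition 5.2). They deduce it, along with the consistency of the $m$ out of $n$ bootstrap (SS, Proposition 5.3), from a limit theorem for triangular arrays (SS, Proposition 3.3). Our purpose is to simplify this whole chain.

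Limits of this kind were obtained by \citet{chan}, \citet{koul} and \citet[Section 14.5.1]{kos}. The usual method finds rates for all the parameters, proves that the localized criterion converges in a Skorohod space, and then passes to the optimizer. The last step is delicate because the limiting optimizer is not unique \citep{ferger}. \citet{lan} deal with this by carrying along the process of jump locations, and SS and \citet{ss2} extend that device to several parameters. Function-space limits are also the basis of the recent work of \citet{fr} and \citet{ghh}.

We avoid the localized criterion by using the two conditions for a least squares fit separately. The fitted change-point minimizes a cumulative sum that depends on the fitted levels only through their midpoint. Consistency of this midpoint, with no rate, is enough to confine the change-point to a window of width $O(1/n)$. The number of observations in the window is bounded in probability, and the change-point is an almost everywhere continuous function of these observations and the midpoint. The fitted levels are sample means and are treated last. Thus we need no Skorohod space, tightness criterion, argmax theorem, entropy bound or general rate theorem. The main tools are Doob's inequality, the strong law, the Lindeberg--Feller theorem and the Poisson limit of the binomial.

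The ingredients have precedents. For known levels, the cumulative sum goes back to \citet{hinkley}; see \citet[Section 2]{mbr} for the present model. The midpoint also appears in the normal equations of \citet{bm}. Poisson limits for the observations near a discontinuity are used by \citet{ch}. Our maximal inequality is a standard combination of symmetrization and dyadic blocks \citep{vw}, and it plays the part of the H\'ajek--R\'enyi inequality in \citet{bai}. We handle residuals as in \citet{freedman}.

We obtain both bootstrap theorems in full, without the third moment assumed in SS. The array theorem cannot be proved exactly as stated there, because it admits counterexamples. We replace one of its eight conditions by the two estimates on which the original proof relies, and we show that neither can be omitted.

Section \ref{setup} fixes the model and the schemes, and Section \ref{array} treats triangular arrays. Section \ref{incons} concerns the schemes that fail and Section \ref{cons} those that succeed. The proofs are in the Appendix. Sections \ref{pmax}--\ref{psmooth} contain the entire proof for the smoothed bootstrap, and no result of SS is used anywhere.

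\section{The problem and the resampling schemes}\label{setup}

Let $(Y_i,Z_i)$, $i\ge1$, be i.i.d.\ with a law $\PP$ satisfying (\ref{model}), and let $\PP_n$ be the empirical measure of the first $n$ pairs. The error has a continuous distribution function $G$, mean zero and variance $\sigma^2<\infty$. The covariate has a continuous distribution function $F$, with a bounded positive density $f$ on $[a,b]$, and $0<F(a)<F(b)<1$. We take $\zeta_0\in(a,b)$ and $f$ continuous at $\zeta_0$. These last two assumptions are implicit in SS, whose limit is two-sided with intensity $f(\zeta_0)$. After changing the sign of $Y$ if necessary, $\alpha_0<\beta_0$. Put
\[
\theta_0=(\alpha_0,\beta_0,\zeta_0),\qquad d=(\beta_0-\alpha_0)/2,\qquad \lambda=f(\zeta_0),\qquad p=F(\zeta_0).
\]
We write $Q(\psi)$ for $\int\psi\,dQ$, $\ind{I}$ for $\ind{Z\in I}$, and $\wk$ for weak convergence.

For $\theta=(\alpha,\beta,\zeta)\in\Theta:=\R^2\times[a,b]$, let $g_\theta(z)=\alpha\ind{z\le\zeta}+\beta\ind{z>\zeta}$. The \emph{fit} to a finite sample is the minimizer over $\Theta$, with the smallest $\zeta$, of
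\begin{equation}\label{rss}
\sum_i\bigl(Y_i-g_\theta(Z_i)\bigr)^2=\sum_i(Y_i-\beta)^2+2(\beta-\alpha)\sum_{Z_i\le\zeta}\Bigl(Y_i-\frac{\alpha+\beta}{2}\Bigr).
\end{equation}
(A level with no observations on its side may be set to zero.) By varying first the levels alone and then the change-point alone, we see that the fit $(\alpha,\beta,\zeta)$ has two properties:
\begin{itemize}
\item[(L1)] $\alpha$ and $\beta$ are the means of the responses with $Z_i\le\zeta$ and with $Z_i>\zeta$.
\item[(L2)] If $\alpha<\beta$, then $\zeta$ is the smallest minimizer over $[a,b]$ of $z\mapsto\sum_{Z_i\le z}\bigl(Y_i-\frac{\alpha+\beta}{2}\bigr)$.
\end{itemize}
The fit to the first $n$ observations is denoted by $\hat\theta_n=(\hat\alpha_n,\hat\beta_n,\hat\zeta_n)$.

\subsection{Bootstrap}

Let $\hat G_n$ be the empirical law of the residuals $Y_i-g_{\hat\theta_n}(Z_i)$, shifted to have mean zero. The four schemes of SS are as follows.
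\medskip

\noindent\textbf{Scheme 1 (pairs):} Make $n$ independent draws from $\PP_n$.
\medskip

\noindent\textbf{Scheme 2 (residuals):} Keep $Z_1,\dots,Z_n$, and add independent draws from $\hat G_n$ to the values $g_{\hat\theta_n}(Z_i)$.
\medskip

\noindent\textbf{Scheme 3 (smoothed):} Take an estimator $\hat F_n$ of $F$, with density $\hat f_n$, such that almost surely
\begin{equation}\label{smooth}
\hat F_n\to F\text{ uniformly on }\R,\qquad \hat f_n\to f\text{ uniformly on a neighborhood of }\zeta_0 .
\end{equation}
Draw $n$ independent pairs $(g_{\hat\theta_n}(Z^*)+\epsilon^*,Z^*)$, where $Z^*\sim\hat F_n$ and $\epsilon^*\sim\hat G_n$ are independent.
\medskip

\noindent\textbf{Scheme 4 ($m$ out of $n$):} Make $m_n$ independent draws from $\PP_n$, where $m_n\to\infty$ and $m_n/n\to0$.
\medskip

Let $(\alpha_n^*,\beta_n^*,\zeta_n^*)$ be the fit to the bootstrap sample, and let $m$ be the size of that sample. A scheme is \emph{strongly} (\emph{weakly}) \emph{consistent} if the conditional law, given the data, of
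\begin{equation}\label{root}
\bigl(\sqrt m(\alpha_n^*-\hat\alpha_n),\ \sqrt m(\beta_n^*-\hat\beta_n),\ m(\zeta_n^*-\hat\zeta_n)\bigr)
\end{equation}
converges weakly, almost surely (in probability), to the limit law of $\bigl(\sqrt n(\hat\alpha_n-\alpha_0),\sqrt n(\hat\beta_n-\beta_0),n(\hat\zeta_n-\zeta_0)\bigr)$.

\section{A convergence result for triangular arrays}\label{array}

Let $m=m_n\to\infty$. The $n$th row of the array consists of $m$ independent draws $(Y_i,Z_i)$ from a law $\Q$, which need not satisfy (\ref{model}). Its empirical measure is $\Ps$ and its fit is $\theta_n^*=(\alpha_n^*,\beta_n^*,\zeta_n^*)$. Fix nonrandom centering values $\theta_n=(\alpha_n,\beta_n,\zeta_n)\in\Theta$, and set
\[
e=Y-g_{\theta_n}(Z),\qquad T=m(Z-\zeta_n),\qquad \tau_n=m(\zeta_n^*-\zeta_n),
\]
\[
\mu_n=\frac{\alpha_n+\beta_n}{2},\qquad \mu_n^*=\frac{\alpha_n^*+\beta_n^*}{2},\qquad I_\delta^-=(\zeta_n-\delta,\zeta_n],\qquad I_\delta^+=(\zeta_n,\zeta_n+\delta].
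\]
For a signed measure $Q$, let $\|Q\|=\sup_z\{|Q(\ind{Z\le z})|+|Q(Y\ind{Z\le z})|\}$.

\subsection{Consistency and rate}

One condition suffices for consistency, which is proved in Section \ref{pcons}.
\begin{itemize}
\item[(A)] $\|\Q-\PP\|\to0$, $\Q(Y^2)=O(1)$ and $\theta_n\to\theta_0$.
\end{itemize}

\begin{prop}\label{consistency}
(i) Almost surely, $\|\PP_n-\PP\|\to0$ and $\hat\theta_n\to\theta_0$.
(ii) Under (A), $\|\Ps-\PP\|\to0$ and $\theta_n^*\to\theta_0$ in probability.
\end{prop}

For the rate, proved in Section \ref{prate}, the cumulative sum must have at least linear drift and at most linear variance near $\zeta_n$.
\begin{itemize}
\item[(B)] There are $\eta,\rho,L>0$ such that, for all large $n$, all $\delta\in[L/m,\eta]$ and both signs,
\[
\pm\,\Q\bigl((Y-\mu_n)\ind{I_\delta^\pm}\bigr)\ge\rho\delta
\qquad\text{and}\qquad
\Q\bigl((1+Y^2)\ind{I_\delta^\pm}\bigr)\le L\delta .
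\]
\end{itemize}

\begin{prop}\label{rate}
Under (A) and (B), $\tau_n=\Op(1)$.
\end{prop}

\subsection{The limit distribution}

The remaining conditions are those of the Poisson and central limit theorems. Write $e_-=e\ind{T\le0}$ and $e_+=e\ind{T>0}$.
\begin{itemize}
\item[(C)] $m\,\Q(s<T\le t,\ e\le x)\to\lambda(t-s)G(x)$ for all real $s<t$ and all $x\in(-\infty,\infty]$.
\item[(D)] $\sqrt m\,\Q(e_\pm)\to0$, $\Q(e_-^2)\to\sigma^2p$, $\Q(e_+^2)\to\sigma^2(1-p)$, and
$\lim_{k\to\infty}\limsup_n\Q(e^2\ind{|e|>k})=0$.
\end{itemize}

Let $(S_j)$ be a Poisson process on $\R$ of rate $\lambda$, with independent marks $\xi_j\sim G$. Define
\[
C(t)=\sum_{0<S_j\le t}(d+\xi_j)\quad(t\ge0),\qquad C(t)=\sum_{t<S_j\le0}(d-\xi_j)\quad(t<0).
\]
This right-continuous step function tends to $+\infty$ in both directions, by the strong law. It therefore has a smallest minimizer $\tau$, which is one of the $S_j$. Let $V_1\sim N(0,\sigma^2p)$ and $V_2\sim N(0,\sigma^2(1-p))$ be independent of each other and of the marked process, and put
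\[
\phi=\bigl(V_1/p,\ V_2/(1-p),\ \tau\bigr).
\]
Then $\phi$ is the smallest maximizer of $2h_1V_1-ph_1^2+2h_2V_2-(1-p)h_2^2-4d\,C(h_3)$, which is the process $E^*(h)$ of SS. The next two results are proved in Sections \ref{plimit} and \ref{pproduct}.

\begin{theorem}\label{limit}
Assume (A), (C) and (D). If $\tau_n=\Op(1)$, and in particular if (B) holds, then
\[
\bigl(\sqrt m(\alpha_n^*-\alpha_n),\ \sqrt m(\beta_n^*-\beta_n),\ m(\zeta_n^*-\zeta_n)\bigr)\wk\phi .
\]
\end{theorem}

\begin{cor}\label{product}
Let $\theta_n\to\theta_0$, and let $e\sim G_n$ and $Z\sim F_n$ be independent under $\Q$. Suppose that $G_n$ has mean zero and variance tending to $\sigma^2$, and that $G_n\wk G$. Suppose also that $F_n\to F$ uniformly and that, on a neighborhood of $\zeta_0$, $F_n$ has a density $f_n$ converging uniformly to $f$. Then (A)--(D) hold. In particular, taking $\Q=\PP$ and $m=n$,
\begin{equation}\label{lse}
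\bigl(\sqrt n(\hat\alpha_n-\alpha_0),\ \sqrt n(\hat\beta_n-\beta_0),\ n(\hat\zeta_n-\zeta_0)\bigr)\wk\phi .
\end{equation}
\end{cor}

\subsection{The original conditions}\label{original}

This subsection is not needed for the bootstrap results. SS take $\theta_n$ to be the least squares fit to $\Q$ itself, and they impose the following conditions.
\begin{description}
\item[(I)--(III)] $(\Q-\PP)(\psi(Y)\ind{I})\to0$ uniformly over intervals $I$ and over the functions $\psi(y)=1$, $y$, $y^2$ and $|y+c|$, with $c$ in a bounded interval.
\item[(IV)] $\theta_n\to\theta_0$.
\item[(V)] For some $\rho,L>0$, each fixed small $\delta>0$ and all large $n$, the following hold when $|\zeta-\zeta_n|<\delta^2$ and $I=(s,t]$ is the interval between $\zeta$ and $\zeta_n$: $\Q(\ind I)>\rho(t-s)$ if $t-s\ge m^{-1/2}$; $|\Q(e\ind I)|\le L\delta/\sqrt m$; and $|\Q(e\ind{Z\le s})|+|\Q(e\ind{Z>t})|\le L/\sqrt m$.
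\item[(VI)] $m\,\Q(\psi(e)\ind{s<T\le t})\to\lambda(t-s)\PP(\psi(\epsilon))$ for $s<0<t$ and $\psi(x)=|x|$, $x^2$ or $\exp(iux)$, $u\in\R$.
\item[(VII)--(VIII)] $\sqrt m\,\Q(e_\pm)\to0$ and $\Q(|e|^3)=O(1)$.
\end{description}

\begin{lemma}\label{compare}
(i) Conditions (I)--(IV) and (VI)--(VIII) imply (A), (C) and (D).

(ii) For each of the two inequalities in (B), some array satisfies that inequality and (I)--(VIII), although $\tau_n$ is not bounded in probability.
\end{lemma}

The proof is in Section \ref{pcompare}. By (ii), Propositions 3.2 and 3.3 of SS are false as stated. The proof of the rate in their Section A.2.2 derives a curvature bound and a second moment bound at fixed scales, and then uses them down to $|\zeta-\zeta_n|$ of order $1/m$. By (\ref{rss}), condition (B) amounts to these two bounds on that whole range, with the levels held at $(\alpha_n,\beta_n)$.

Nothing valid is lost in the correction. The conclusion of Proposition 3.3 of SS implies $\tau_n=\Op(1)$. Hence (i) and Theorem \ref{limit} give that conclusion for every array satisfying (I)--(VIII) for which it is true.

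\section{Inconsistency of the standard schemes}\label{incons}

SS give evidence against Schemes 1 and 2 by showing that the localized bootstrap criterion has no nonrandom weak limit in probability. For Scheme 1, \citet{yu} later proved that the bootstrap estimator itself has no conditional weak limit. A counting argument, given in Section \ref{pincons}, derives such statements from (\ref{lse}) alone. For $t>0$, let
\[
D_n(t)=(\hat\beta_n-\hat\alpha_n)\sum_{\hat\zeta_n-t/n<Z_i^*\le\hat\zeta_n}(2Y_i^*-\hat\alpha_n-\hat\beta_n).
\]
This is the decrease in the bootstrap sum of squares when $\hat\zeta_n$ is moved to $\hat\zeta_n-t/n$.

\begin{prop}\label{fail}
Here a limit means a nonrandom weak limit in probability of the conditional law.

(i) The sequence $n(\zeta_n^*-\hat\zeta_n)$ has no limit under Scheme 1. Under Scheme 2 its only possible limit is the point mass at $0$. Both schemes are therefore inconsistent.

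(ii) Under Scheme 1, $D_n(t)$ has no limit if $t>0$ is small enough.
\end{prop}

Part (ii) contains Lemma 4.5 of SS, their main negative result. Indeed, their processes $\hat E_n$ and $E_n^*$ both equal $D_n(t)$ at $(0,0,-t)$. Evaluation at that point is Skorohod continuous on $[-t,t]^3$, since time changes fix the endpoints.

\section{Consistent bootstrap schemes}\label{cons}

\subsection{Scheme 3 (smoothed)}

Given the data, this scheme has the product form of Corollary \ref{product}. Only the law of the residuals remains to be checked, which is done in Section \ref{psmooth}.

\begin{theorem}\label{smoothed}
Under Scheme 3, the conditional law of (\ref{root}) converges weakly to the law of $\phi$, almost surely. The scheme is thus strongly consistent.
\end{theorem}

\subsection{Scheme 4 ($m$ out of $n$)}

Here we center at $\theta_0$ instead of $\hat\theta_n$, so that (A)--(D) involve no estimated quantities. The proof is in Section \ref{pmn}.

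\begin{theorem}\label{moutofn}
Under Scheme 4, the conditional law of (\ref{root}) converges weakly to the law of $\phi$, in probability. The scheme is thus weakly consistent.
\end{theorem}

\appendix
\section{Appendix}

\subsection{A maximal inequality}\label{pmax}

\begin{lemma}\label{max}
Let $\hat Q$ be the empirical measure of $m$ independent draws $X_i=(Y_i,Z_i)$ from $Q$. Let $Q(\psi^2)<\infty$, and let $I$ range over intervals $(s,t]$ with $-\infty\le s<t<\infty$.

(i) $\E\sup_I|(\hat Q-Q)(\psi\ind I)|^2\le64\,Q(\psi^2)/m$.

(ii) If $r>0$ and $Q(\psi^2\ind{(z-\delta,z+\delta]})\le B\delta$ for all $\delta\in[r,\eta]$, then
\[
\E\sup_{r\le\delta\le\eta}\ \sup_{I\subset(z-\delta,z+\delta]}\frac{|(\hat Q-Q)(\psi\ind I)|^2}{\delta^2}\le\frac{256B}{mr}.
\]
\end{lemma}

\noindent\textbf{Proof:} Let $\psi_t=\psi\ind{Z\le t}$. Take an independent copy $(X_i')$ of the sample and independent random signs $\kappa_i$. By Jensen's inequality and symmetry,
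\begin{align*}
m^2\,\E\sup_t|(\hat Q-Q)(\psi_t)|^2
&\le\E\sup_t\Bigl|\sum_i\kappa_i\bigl(\psi_t(X_i)-\psi_t(X_i')\bigr)\Bigr|^2\\
&\le4\,\E\sup_t\Bigl|\sum_i\kappa_i\psi_t(X_i)\Bigr|^2\le16\,m\,Q(\psi^2).
\end{align*}
The last step is Doob's $L^2$ inequality, applied given the sample to the partial sums of the $\kappa_i\psi(X_i)$ in increasing order of $Z_i$. An interval is a difference of two half-lines, so (i) follows.

For (ii), let $\delta_j=\min(2^{j+1}r,\eta)$ and apply (i) to $\psi\ind{(z-\delta_j,z+\delta_j]}$. The range $2^jr\le\delta\le\delta_j$ contributes at most $128B\,2^{-j}/(mr)$. Sum over $j\ge0$.\done

\subsection{Proof of Proposition \ref{consistency}}\label{pcons}

The usual Glivenko--Cantelli argument, applied to the monotone functions $z\mapsto\PP_n(\psi\ind{Z\le z})$ with $\psi=1,Y^+,Y^-$, gives $\|\PP_n-\PP\|\to0$ almost surely. Lemma \ref{max}(i) and (A) give $\|\Ps-\PP\|\to0$ in probability. It remains to prove a deterministic fact: if empirical measures $R_n$ satisfy $\|R_n-\PP\|\to0$, then their fits converge to $\theta_0$.

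By (L1), the fitted levels are ratios with bounded numerators and with denominators at least $R_n(Z\le a)$ and $R_n(Z>b)$. So the fits stay bounded. They minimize $R_n(g_\theta^2-2Yg_\theta)$, which converges, uniformly on bounded subsets of $\Theta$, to
\[
\PP\bigl((g_\theta-g_{\theta_0})^2\bigr)-\PP(g_{\theta_0}^2).
\]
This limit is continuous in $\theta$, so every limit point $\theta$ of the fits minimizes it, and $g_\theta(Z)=g_{\theta_0}(Z)$ almost surely. The mass of $Z$ outside $[a,b]$ forces $(\alpha,\beta)=(\alpha_0,\beta_0)$. The positivity of $f$ then forces $\zeta=\zeta_0$.\done

\subsection{Proof of Proposition \ref{rate}}\label{prate}

Let $\gamma=\rho/(2L)$ and $K\ge L$. By Proposition \ref{consistency}, with probability tending to one,
\[
\alpha_n^*<\beta_n^*,\qquad|\mu_n^*-\mu_n|\le\gamma,\qquad\delta:=|\zeta_n^*-\zeta_n|\le\eta .
\]
Suppose that this event occurs and that $\pm\tau_n\ge K$ for one of the two signs. With that sign, put $\psi=\pm(Y-\mu_n)-\gamma$ and $I=I_\delta^\pm$. Comparing $\zeta_n^*$ with $\zeta_n$ in (L2) gives
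\[
\Ps(\psi\ind I)\le\pm\Ps\bigl((Y-\mu_n^*)\ind I\bigr)\le0,
\]
whereas (B) gives $\Q(\psi\ind I)\ge\rho\delta-\gamma L\delta=\rho\delta/2$. Hence $|(\Ps-\Q)(\psi\ind I)|/\delta\ge\rho/2$.

By the second inequality in (B), Lemma \ref{max}(ii) applies to both choices of $\psi$, with $z=\zeta_n$, $r=K/m$ and a constant $B$ free of $n$ and $K$. Chebyshev's inequality now yields $\limsup_n\mathbf P(|\tau_n|\ge K)=O(1/K)$.\done

\subsection{Proof of Theorem \ref{limit}}\label{plimit}

Let $U_n=m^{-1/2}\sum_ie_i(\ind{T_i\le0},\ind{T_i>0})$. By (D) and the Lindeberg--Feller theorem, $U_n\wk V=(V_1,V_2)$.
\medskip

\noindent\emph{The window.} Fix $K>0$, and let $\Pi_n$ list the pairs $(T_i,e_i)$ with $T_i\in W:=(-K,K]$, in order of $i$. By (C), the length of this list is binomial with mean tending to $2K\lambda$. Given the length, the entries are i.i.d.\ with a law tending to $\mathrm{Unif}(W)\otimes G$. So $\Pi_n\wk\Pi$ in the disjoint union of the Euclidean spaces $(\R^2)^k$, $k\ge0$, where $\Pi$ lists the pairs $(S_j,\xi_j)$ with $S_j\in W$ in random order.

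Replace each observation in the window by a fresh draw from $\Q(\,\cdot\mid T\notin W)$. Given the removed observations and their indices, the new sample is i.i.d.\ from this conditional law. Its statistic $U_n'$ is therefore independent of $\Pi_n$. Moreover, $\sqrt m\,|U_n'-U_n|$ is at most the sum of the absolute errors removed and inserted. The removed errors contribute $\Op(1)$, because $\Pi_n$ converges. The inserted errors contribute a sum with mean $m\,\Q(T\in W)\,\Q(|e|\mid T\notin W)=O(1)$. Thus $U_n'-U_n=\op(1)$, and
\begin{equation}\label{joint}
(U_n,\Pi_n)\wk(V,\Pi),\qquad\text{with $V$ and $\Pi$ independent.}
\end{equation}

\noindent\emph{The change-point.} For a list $\pi=(t_i,x_i)_{i\le k}$ and reals $u,v$, let $\Phi(\pi,u,v)$ be the smallest minimizer over $[-K,K]$ of
\[
t\mapsto\sum_{t_i\le t}\bigl(x_i+u\ind{t_i\le0}+v\ind{t_i>0}\bigr).
\]
Suppose that the $t_i$ are distinct nonzero points of $(-K,K)$ and that the $k+1$ successive values of this step function are distinct. A small change in $(\pi,u,v)$ then preserves the signs and order of the $t_i$, and the order of the values. So $\Phi$ locally equals $-K$ or one fixed coordinate $t_i$, and it is continuous there. Since $G$ has no atoms, this applies almost surely at $(\Pi,-d,d)$.

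By Proposition \ref{consistency}, $(\alpha_n-\mu_n^*,\beta_n-\mu_n^*)\to(-d,d)$ in probability. Together with (\ref{joint}), this gives
\[
\bigl(U_n,\ \Phi(\Pi_n,\alpha_n-\mu_n^*,\beta_n-\mu_n^*)\bigr)\wk\bigl(V,\ \Phi(\Pi,-d,d)\bigr).
\]
On the left, the function being minimized is $\sum_{-K<T_i\le t}(Y_i-\mu_n^*)$. For large $n$ we have $[\zeta_n-K/m,\zeta_n+K/m]\subset[a,b]$. So by (L2) the minimizer is $\tau_n$ whenever $|\tau_n|\le K$ and $\alpha_n^*<\beta_n^*$. On the right, the function is $C(t)-C(-K)$, and the minimizer is $\tau$ whenever $|\tau|\le K$. Since $\tau_n=\Op(1)$, letting $K\to\infty$ gives $(U_n,\tau_n)\wk(V,\tau)$.
\medskip

\noindent\emph{The levels.} By (L1),
\[
\Ps(Z\le\zeta_n^*)\,\sqrt m(\alpha_n^*-\alpha_n)=m^{-1/2}\sum_{T_i\le\tau_n}(Y_i-\alpha_n).
\]
When $|\tau_n|\le K$, the right side differs from the first coordinate $U_{n,1}$ of $U_n$ by at most $m^{-1/2}\sum_{T_i\in W}(|e_i|+|\beta_n-\alpha_n|)=\op(1)$. Also, $\Ps(Z\le\zeta_n^*)\to p$ in probability by Proposition \ref{consistency}. Hence $\sqrt m(\alpha_n^*-\alpha_n)=U_{n,1}/p+\op(1)$. In the same way, $\sqrt m(\beta_n^*-\beta_n)=U_{n,2}/(1-p)+\op(1)$.\done

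\subsection{Proof of Corollary \ref{product}}\label{pproduct}

Condition (A) follows from $\Q(Y\ind{Z\le z})=\beta_nF_n(z)+(\alpha_n-\beta_n)F_n(z\wedge\zeta_n)$ and the continuity of $F$.

For small $\eta$ and large $n$ we have $\lambda/2\le f_n\le2\lambda$ within distance $\eta$ of $\zeta_n$. The first expression in (B) equals $\frac12(\beta_n-\alpha_n)\Q(\ind{I_\delta^\pm})$, and the second is at most a constant times $\Q(\ind{I_\delta^\pm})$. So (B) holds.

The left side of (C) is $G_n(x)\int_s^tf_n(\zeta_n+u/m)\,du$, which has the required limit.

In (D), the means vanish and the second moments factorize. The last requirement holds because $G_n\wk G$ with convergence of second moments.\done

\subsection{Proof of Theorem \ref{smoothed}}\label{psmooth}

All statements here hold almost surely. By the strong law, the empirical law of the true errors converges weakly to $G$, and its first two moments converge to those of $G$. The mean squared difference between residuals and errors is $\PP_n((g_{\hat\theta_n}-g_{\theta_0})^2)$, which tends to zero by Proposition \ref{consistency}(i). So the empirical law of the residuals has the same convergence properties. Its mean tends to zero, and hence $\hat G_n$ has them too. By (\ref{smooth}), Corollary \ref{product} and Theorem \ref{limit} apply to almost every data sequence, with $m=n$ and $(\theta_n,F_n,G_n)=(\hat\theta_n,\hat F_n,\hat G_n)$.\done

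\subsection{Proof of Theorem \ref{moutofn}}\label{pmn}

Take $\Q=\PP_n$ and $\theta_n=\theta_0$, so that $e=\epsilon$. Choose $\eta$ with $\lambda/2\le f\le2\lambda$ on $[\zeta_0-\eta,\zeta_0+\eta]$. Put $r=(nm)^{-1/2}$, so that $mr\to0$ and $nr\to\infty$. We claim that, for every integrable $\psi(\epsilon)$,
\begin{equation}\label{ratio}
\sup_{r\le\delta\le\eta}\left|\frac{\PP_n(\psi(\epsilon)\ind{I_\delta^\pm})}{\PP(\ind{I_\delta^\pm})}-\PP(\psi(\epsilon))\right|\to0\quad\text{in probability.}
\end{equation}
For $\psi=1$ this follows from Lemma \ref{max}(ii) with sample size $n$. In general, list the observations on the relevant side of $\zeta_0$ by their distance from it. Given the covariates, the errors in this order are i.i.d.\ from $G$. The ratio $\PP_n(\psi(\epsilon)\ind{I_\delta^\pm})/\PP_n(\ind{I_\delta^\pm})$ is the average of $\psi$ over an initial segment of the list. The length of that segment is at least $n\PP_n(\ind{I_r^\pm})$, which tends to infinity in probability. The strong law now gives (\ref{ratio}).

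Also, $\sqrt m\,\PP_n(e_\pm)\to0$ in probability, since its mean square is at most $\sigma^2m/n$. Every subsequence therefore has a further subsequence along which this limit holds almost surely, as does (\ref{ratio}) for $\psi=1$, $\epsilon$, $\epsilon^2$ and all $\ind{\epsilon\le x}$ with $x$ rational.

Along that subsequence, (A)--(D) hold almost surely. Conditions (A) and (D) follow from the limit just noted, Proposition \ref{consistency}(i) and the strong law. Condition (B) follows from (\ref{ratio}), because $Y-\mu_n=\epsilon\pm d$ on $I_\delta^\pm$. Condition (C) follows from (\ref{ratio}) with $\delta=|s|/m$ and $\delta=|t|/m$ when $x$ is rational or infinite, and then for all $x$ by monotonicity.

Theorem \ref{limit} thus gives the assertion with $\theta_0$ in place of $\hat\theta_n$ in (\ref{root}). By (\ref{lse}) and $m/n\to0$, this change shifts (\ref{root}) by a function of the data that is $\op(1)$.\done

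\subsection{Proof of Lemma \ref{compare}}\label{pcompare}

(i) Conditions (I)--(IV) contain (A). They also give the limits of $\Q(e_\pm^2)$, on expanding $(Y-\alpha_n)^2$ and $(Y-\beta_n)^2$. The rest of (D) follows from (VII) and (VIII). By L\'evy's continuity theorem, (VI) gives (C) for $s<0<t$. Differences and monotonicity give it for all $s<t$.

(ii) Let $m=n$, $Z\sim\mathrm{Unif}[-1,1]$, $\epsilon\sim N(0,1)$, $[a,b]=[-\frac12,\frac12]$ and $\theta_0=(-1,1,0)$. Put $k=n^{1/10}$ and $T=nZ$. Let $\Q$ be the law of $(g_{\theta_0}(Z)+e,Z)$, where
\[
\text{(a)}\quad e=(1+k^2\ind{k<T\le k+1})\,\epsilon
\qquad\text{or}\qquad
\text{(b)}\quad e=\epsilon-\ind{k<T\le k+k^4}+\ind{k+k^4<T\le k+2k^4}.
\]
We first check that the fit to $\Q$ is $\theta_0$ for large $n$. Let $u(\zeta)=\int_0^\zeta\Q(Y\mid Z=z)\,dz$. Since $\Q(Y)=0$ and $\Q(Y\ind{Z\le\zeta})=-(1-u(\zeta))/2$, the least mean squared error with change-point $\zeta$ is
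\[
\Q(Y^2)-\frac{(1-u(\zeta))^2}{1-\zeta^2}.
\]
We have $u(\zeta)=|\zeta|$, except in case (b) for $k<n\zeta<k+2k^4$, where $\zeta\ge u(\zeta)\ge k/n\ge\zeta^2$. So $\zeta^2\le u(\zeta)\le1$ on $[a,b]$, and $\zeta=0$ is the unique minimizer. The corresponding levels are $-1$ and $1$.

The differences in (I)--(III) and $\sup_I|\Q(e\ind I)|$ are $O(k^4/n)=o(n^{-1/2})$. As $Z$ is uniform, (I)--(V) hold. Condition (VI) holds because $e=\epsilon$ for $T\le k$. Finally, $\Q(e_\pm)=0$ and $\Q(|e|^3)=O(1+k^6/n)=O(1)$. Array (a) satisfies the first inequality in (B), and array (b) the second.

Suppose that $\tau_n=\Op(1)$. Then part (i) and Theorem \ref{limit} give $\mu_n^*=\Op(n^{-1/2})$. Let
\[
C_n(t)=\sum_i(Y_i-\mu_n^*)(\ind{T_i\le t}-\ind{T_i\le0}).
\]
By (L2), with probability tending to one, the minimum of $C_n$ over $|t|\le n/2$ is $C_n(\tau_n)=\Op(1)$. But in case (a), $k^{-2}C_n(k+1)$ converges in law to a sum of a Poisson$(1/2)$ number of standard normals. In case (b), $k^{-2}C_n(k+k^4)\wk N(0,1/2)$. Both limits are negative with positive probability, which is a contradiction.\done

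\subsection{Proof of Proposition \ref{fail}}\label{pincons}

Let $B=\sup_{[a,b]}f$ and let $n$ be large. By (\ref{lse}) there is an $R$ such that $n|\hat\zeta_n-\zeta_0|\le R$ with probability at least $3/4$. On this event $\hat\zeta_n$ is a design point $Z_\iota$. Let $J$ be an interval of length $|J|\le1/(8RB^2)$. The expected number of pairs $i\ne j$ with $n|Z_i-\zeta_0|\le R$ and $n(Z_j-Z_i)\in J$ is at most $2RB^2|J|\le1/4$. Hence
\[
\Omega_n(J)=\bigl\{n|\hat\zeta_n-\zeta_0|\le R,\ \text{and } n(Z_j-\hat\zeta_n)\notin J\text{ for all }j\ne\iota\bigr\}
\]
has probability at least $1/2$. Under Scheme 1, let $w\sim\mathrm{Bin}(n,1/n)$ be the number of times observation $\iota$ is drawn.

(i) In both schemes $\zeta_n^*\in\{a,Z_1,\dots,Z_n\}$. If $J$ is open and $0\notin J$, then on $\Omega_n(J)$ the conditional law of $n(\zeta_n^*-\hat\zeta_n)$ gives $J$ no mass. By the portmanteau theorem, neither does any limit. Countably many such intervals cover $\R\setminus\{0\}$, so a limit must be the point mass at $0$. This is not the law of $\tau$.

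Now take $J=[-t,t]$ with $t$ small. Under Scheme 1, the conditional mass of $J$ on $\Omega_n(J)$ is at most $\mathbf P(w\ge1)\le3/4$. This excludes the point mass as well.

(ii) Keep $J=[-t,t]$. On $\Omega_n(J)$ we have $D_n(t)=wH_n$, where $H_n=(\hat\beta_n-\hat\alpha_n)(2Y_\iota-\hat\alpha_n-\hat\beta_n)$. Both $\mathbf P(w=0)$ and $\mathbf P(w\ge2)$ are below $0.4$, and hence so are the conditional probabilities of $wH_n<H_n$ and of $wH_n>H_n$.

Suppose that a limit exists. Let $x$ be a median of it, and let $\gamma>0$. With probability tending to one, the conditional law of $D_n(t)$ gives mass above $0.4$ to each of $(-\infty,x+\gamma)$ and $(x-\gamma,\infty)$. On $\Omega_n(J)$ this forces $|H_n-x|<\gamma$. Therefore $(Y_\iota-y)\ind{\Omega_n(J)}\to0$ in probability, where $y=(\alpha_0+\beta_0)/2+x/(4d)$.

It follows that, for every $\gamma>0$, some observation has $n|Z_i-\zeta_0|\le R$ and $|Y_i-y|\le\gamma$ with probability at least $1/2-o(1)$. But the expected number of such observations is at most $2RB\sup_u\PP(|\epsilon-u|\le\gamma)$, which tends to zero with $\gamma$ because $G$ is continuous. This is a contradiction.\done

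\end{document}
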